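# Size-constrained graph partitioning polytope: integer decomposition of interior points

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ items are to be clustered $r$ times into subsets with between $F_L\ge2$ and $F_U$ elements, and that we prescribe how often each pair shares a subset. The prescription must lie in $r$ times the size-constrained graph partitioning polytope, and its total must satisfy one congruence. For $n>3F_L$ and bounded $F_U/F_L$, we prove that these conditions suffice at every point a fixed fraction inside the polytope, once $r$ exceeds $(n/F_L+F_L)^2$ by a polylogarithmic factor. For $k\ge3$ subsets of nearly equal size, $n\ge2k$ and nearly uniform prescriptions, $r\ge n(\log n)^C$ is enough, with $C$ independent of $k$. In particular, a resolvable design with block size $F$ on $n\ge3F$ points exists for every admissible index $\lambda\ge F(\log n)^C$, repeated blocks being allowed.

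## 1 Introduction

Many clustering tasks are carried out repeatedly. Players are regrouped in every round of a tournament, and treatments are divided into blocks in every replicate of an experiment. The groups have bounded sizes, and the quality of the schedule depends on how often each pair meets.

Özsoy and Labbé [14] study the polytope $\mathcal P^{lu}$ of a single size-constrained clustering. They determine its dimension and its equality set, that is, all linear equations that meeting numbers must obey. We study the integer counterpart: which vectors are the meeting numbers of an actual schedule with $r$ rounds?

Such a vector lies in $r\mathcal P^{lu}$. The converse for integer vectors would be the integer decomposition property [2], and it fails even at the centre of the polytope. With 36 items in groups of six, the all-ones vector lies in $7\mathcal P^{lu}$, but a schedule would be an affine plane of order six, which does not exist [3].

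We show that, for $n>3F_L$ and away from the boundary, all obstructions except one congruence disappear once $r$ passes an explicit threshold. For nearly uniform prescriptions and at least three nearly equal groups, the threshold is almost linear in $n$, although about $n^2/2$ equations must be met exactly.

Section 2 fixes the notation, and Section 3 states the results and reviews earlier work. Sections 4 and 5 develop the tools. Section 6 proves the theorems and two lower bounds.

## 2 Notation

Let $(V,E)$ be the complete graph on $n$ nodes. The parts of a partition $\pi$ of $V$ are its *subcliques*. We identify $\pi$ with the vector $w^\pi\in\{0,1\}^E$ of the edges inside subcliques. Its *shape* $\sigma$ is the multiset of subclique sizes, and $e(\sigma)=w^\pi(E)$.

Let $2\le F_L\le F_U\le n$. A shape is *feasible* if all its sizes lie in $[F_L,F_U]$. Partitions of feasible shape are *sc-partitions*, and $\mathcal P^{lu}$ is their convex hull. Partitions may be repeated in all sums below.

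For $k\ge3$ and $n\ge2k$, let $\sigma_k$ be the shape with $k$ parts of sizes $F=\lfloor n/k\rfloor$ or $F+1$. Its partitions are *equitable*. Their convex hull $\mathcal P_k$ has barycentre $p\mathbf 1$, where $p=e(\sigma_k)/\binom n2$.

We regard $W\in\mathbb R^E$ as a symmetric matrix with zero diagonal, and call its row sums *degrees*. Let $\mathcal Z\subset\mathbb R^E$ be the subspace where all degrees vanish, and put $\Lambda=\mathcal Z\cap\mathbb Z^E$. For an ordered pair $P=(u,u')$, the vector $d_P\in\mathbb R^V$ is $1$ at $u$, $-1$ at $u'$ and $0$ elsewhere. For disjoint pairs,
$$d_P\odot d_Q=d_Pd_Q^T+d_Qd_P^T\in\Lambda$$
is an alternating four-cycle.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. For a matrix $A$ with at most $n$ rows and columns:

- $\|A\|$ is the spectral norm, and $\|A\|_\infty$ is the largest absolute entry;
- $\|A\|_{\rm row}$ is the largest Euclidean norm of a row or column;
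- $\|A\|_1$ is the largest absolute sum of a row or column.

Our basic norm is
$$\nu(A)=\max\{\|A\|,\ \sqrt k\,\|A\|_{\rm row},\ k\|A\|_\infty\}.$$
The following bounds are immediate:
$$\nu(A)\le n\|A\|_\infty,\qquad \nu(A)\le k\|A\|,\qquad \nu(A)\le\max\{\|A\|_1,k\|A\|_\infty\},$$
$$\nu(SAT)\le\|S\|_1\,\nu(A)\,\|T\|_1 .$$

For symmetric $A$, let $A^\circ$ be $A$ with its diagonal erased, and let $ZA$ be the orthogonal projection of $A^\circ$ on $\mathcal Z$. If $\mathbf j\in\mathbb R^V$ is the all-ones vector and $b=A^\circ\mathbf j$, then
$$ZA=(A-y\mathbf j^T-\mathbf jy^T)^\circ,\qquad y_u=\frac1{n-2}\Big(b_u-\frac{\mathbf j^Tb}{2(n-1)}\Big).$$
Here $\sqrt n\|y\|_2\lesssim\|A\|$ and $\sqrt n\|y\|_\infty\lesssim\|A\|_{\rm row}$, so $\nu(ZA)\lesssim\nu(A)$. Moreover $ZA=Z(\Pi A\Pi)$, where $\Pi=\mathrm{Id}-\mathbf j\mathbf j^T/n$.

## 3 Problem definition and main results

Given $W\in\mathbb Z^E$ and $r$, we ask whether $W$ is a sum of $r$ sc-partitions. Let $g$ be the greatest common divisor of the differences $e(\sigma)-e(\sigma')$ over feasible shapes. Besides $W/r\in\mathcal P^{lu}$, it is necessary that
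$$W(E)\equiv r\,e(\sigma)\pmod g \tag{3.1}$$
for one, and hence every, feasible $\sigma$. Congruence modulo $0$ means equality.

The constant vectors of $\mathcal P^{lu}$ form a segment. Its ends are the barycentres of the shapes with the fewest and the most edges. Let $c$ be its midpoint. The sets $(1-\varepsilon)\mathcal P^{lu}+\varepsilon c$ with $\varepsilon>0$ exhaust the relative interior of $\mathcal P^{lu}$. In each statement, $C$ is a sufficiently large absolute constant.

**Theorem 3.1.** *Let $n>3F_L$, $\mathcal P^{lu}\ne\emptyset$, $0<\varepsilon\le1$ and*
$$r\ge\Big(\frac n{F_L}+F_L\Big)^2\Big(\frac{F_U}{F_L}\cdot\frac{\log r}{\varepsilon}\Big)^C .$$
*An integer vector $W$ with $W/r\in(1-\varepsilon)\mathcal P^{lu}+\varepsilon c$ is a sum of $r$ sc-partitions if and only if it satisfies (3.1).*

**Theorem 3.2.** *Let $k\ge3$, $n\ge2k$ and $r\ge n(\log r)^C$. A vector $W\in\mathbb Z^E$ is a sum of $r$ partitions of shape $\sigma_k$ provided that*

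*(i) $W(E)=r\,e(\sigma_k)$;*

*(ii) its degrees are equal if $k\mid n$, and differ by at most $\sqrt{r/k}$ otherwise;*

*(iii) $\nu(W-rp\mathbf 1)\le r/(\log r)^C$.*

**Corollary 3.3.** *Let $k\ge3$, $n\ge2k$ and $r\ge n(\log n)^C$. There are $r$ partitions of shape $\sigma_k$ in which the meeting numbers of any two pairs differ by at most one.*

*In particular, let $F\ge2$, $n\ge3F$ and $\lambda\ge F(\log n)^C$. A resolvable $2$-$(n,F,\lambda)$ design, with repeated blocks allowed, exists if and only if $F\mid n$ and $F-1\mid\lambda(n-1)$.*

The closest earlier results are the following.

- Khovanskii [10] shows that sums of a fixed finite set fill all points of the lattice it generates that lie deep enough inside the dilated convex hull. Theorem 3.1 identifies the lattice condition and controls the threshold as the polytope varies.
- For fixed block size and large $n$, Ray-Chaudhuri and Wilson [15] and Lu [13] settle the existence of resolvable designs, and Keevash [8] treats far more general decompositions. These results are stronger than Corollary 3.3 for fixed $F$. Ours allows $F$ to be as large as $n/3$.
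- Kuperberg, Lovett and Peled [12] handle designs with arbitrary block size, and their framework permits small displacements from the uniform prescription. Their general theorem needs at least the sixth power of the dimension, which here is of order $n^{12}$.
- De Launey and Levin [4] count partial Hadamard matrices, which correspond to two groups of unrestricted sizes, at a comparable polynomial threshold.

Our proof uses absorption with a residual that is confined to ever smaller sets, in the spirit of [6]. The four-cycle exchange is that of [14, Lemma 6.3] and of the theory of integral designs [7]. We also use Baranyai's step-by-step rounding [1], averaging along matchings as in [9], and Krivine's sine transformation [11]. The main new step is Proposition 5.2. It performs many exchanges in each round and cancels their interactions exactly.

## 4 Technical lemmas

In Sections 4 and 5 we assume that $k\ge3$, $n\ge2k$, that $r$ exceeds a suitable absolute constant, and that $\ell$ is an integer with
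$$\ell\ge(\log r)^2,\qquad r\ge n\ell^{60}. \tag{4.1}$$
A quantity is *negligible* if it is at most $r^{O(1)}e^{-\ell}$. An event holds *w.h.p.* if its complement has negligible probability.

We take unions of only $r^{O(1)}$ events, and all random matrices have entries bounded by $r^{O(1)}$. When a bound on a summand holds only w.h.p., we replace the summand by zero on the exceptional event. When a rule for drawing signs is undefined, which will have negligible probability, we use uniform signs. These changes alter expectations negligibly, and we suppress those errors.

**Lemma 4.1.**

*(a) Let $K_t$ be independent positive semidefinite matrices of order at most $n$, with $\|K_t\|\le f$ and $\|\sum\mathbb EK_t\|\le a$. Then w.h.p.*
$$\Big\|\sum(K_t-\mathbb EK_t)\Big\|\lesssim\sqrt{af\ell}+f\ell.$$
*For adapted sequences the same holds with conditional expectations, on the event that their sum has norm at most $a$.*

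*(b) Let $A$ be symmetric with zero diagonal and order $m\le n$. Let $S$ contain each index independently with probability $\delta\lesssim1/k$, or be a uniform set of size $\delta m$. Then w.h.p. the principal submatrix satisfies $\|A[S]\|\lesssim\ell\,\nu(A)/k$.*

*(c) If $A$ is symmetric with zero diagonal and $\|A\|\le1/2$, there is a random sign vector $x$, distributed as $-x$, with $\mathbb Ex_ux_v=A_{uv}$ for $u\ne v$.*

*(d) A matrix with entries in $[0,1]$ and integer row and column sums is the mean of a random $0/1$ matrix with the same sums, in which the entries of each column are pairwise nonpositively correlated.*

*Proof.* For martingale differences of norm at most $f$ and predictable variance at most $v$, the matrix Freedman inequality [17] bounds the probability of a deviation $t$ by $2n\exp(-t^2/(2v+2ft/3))$. Since $K_t^2\preceq fK_t$, we may take $v=af$. This gives (a).

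For independent sampling, [16, Theorem 1.1] gives
$$(\mathbb E\|A[S]\|^\ell)^{1/\ell}\lesssim\ell\|A\|_\infty+\sqrt{\delta\ell}\,\|A\|_{\rm row}+\delta\|A\|.$$
Markov's inequality yields (b). Conditioning on $|S|=\delta m$ costs a factor of at most $m+1$.

For (c), the spectral norm is submultiplicative for entrywise products. So the entrywise sine of $\pi A/2$ has norm at most $\sinh(\pi/4)<1$. Take the signs of a standard Gaussian vector with these correlations.

Part (d) is the dependent rounding theorem of [5]. $\square$

We also use the scalar case of (a). A sum of independent variables in $[-1,1]$, whose absolute means total at most $b$, is w.h.p. within $O(\sqrt{b\ell}+\ell)$ of its mean.

**Lemma 4.2.** *Let $w_1,\dots,w_T$, $T\le r$, be independent random convex combinations of partitions with subcliques of size at most $f$. Put $\mu=\sum\mathbb Ew_t$, $a=T+\|\Pi\mu\Pi\|$ and $S=\sum w_t-\mu$. Then w.h.p.*
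$$\nu(ZS)\lesssim\ell\big(\sqrt{af}+\sqrt{kTf}+k\sqrt{\|\mu\|_\infty}+n\big).$$
*If $w_t\in\mathcal P_k$ and $\nu(\mathbb Ew_t-p\mathbf 1)\lesssim1$ for all $t$, this is $O(\ell\sqrt{rn})$.*

*Proof.* Lemma 4.1(a), applied to $\Pi(\mathrm{Id}+w_t)\Pi$, bounds $\|\Pi S\Pi\|$. Also $|S_{uv}|\lesssim\sqrt{\mu_{uv}\ell}+\ell$. The degrees of $\mu$ are at most $Tf$, so $\|S\|_{\rm row}\lesssim\sqrt{Tf\ell}+\ell\sqrt n$. Multiplication by $\Pi$ increases the last two norms by at most a constant factor. Now use $ZS=Z(\Pi S\Pi)$. $\square$

The next lemma is a quantitative form of the fact that $\mathcal P_k$ extends in every direction of $\mathcal Z$.

**Lemma 4.3.** *If $D\in\mathcal Z$ and $\nu(D)\le\ell^{-2}$, then $p\mathbf 1+D\in\mathcal P_k$.*

*Proof.* First allow $\nu(D)\le2\ell^{-2}$. Number the subcliques. For each $i\le\lfloor k/2\rfloor$, reserve $F$ places in each of the subcliques $2i-1$ and $2i$ for a group of $F$ ordered pairs. Choose these disjoint pairs, and the places of all other nodes, uniformly. A sign $x_P$ decides which node of $P$ enters subclique $2i-1$.

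The partition is a multilinear polynomial in the signs. Its degree is at most two, and its quadratic part is $\frac12\sum x_Px_Q\,d_P\odot d_Q$, summed over $\{P,Q\}$ in a common group. Uniform signs give the mean $p\mathbf 1$.

Since $D$ has zero degrees, uniform disjoint pairs $P,Q$ satisfy
$$\mathbb E\big[(d_P^TDd_Q)\,d_P\odot d_Q\big]=\frac8{n(n-1)}\Big(1+\frac2{n-2}+\frac2{(n-2)(n-3)}\Big)D .$$
Hence, for a suitable $\gamma\asymp k$, symmetric signs with $\mathbb Ex_Px_Q=\gamma\,d_P^TDd_Q$ in each group give the mean $p\mathbf 1+D$. For a group with node set $S$, these correlations form a matrix of norm at most $4\gamma\|D[S]\|$. This is $O(1/\ell)$ w.h.p. by Lemma 4.1(b), so Lemma 4.1(c) supplies the signs.

The negligible error in the mean is a combination of four-cycles, so it lies in $\mathcal Z$. Thus every point of the $\nu$-ball of radius $2\ell^{-2}$ in $\mathcal Z$ is at distance less than $\ell^{-2}$ from the closed convex set $(\mathcal P_k-p\mathbf 1)\cap\mathcal Z$. By separation, this set contains the ball of radius $\ell^{-2}$. $\square$

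The next two lemmas let us prescribe degrees exactly.

**Lemma 4.4.** *Let $\sigma$ have at most four distinct sizes $a_j$, with $2\le a_j\le\ell n/k$, and let $\theta_jn$ nodes lie in subcliques of size $a_j$. Let $n\le s\le r$, and let integers $t_{uj}$ satisfy*
$$\sum_jt_{uj}=s,\qquad\sum_ut_{uj}=\theta_jns,\qquad|t_{uj}-\theta_js|\le h\le\theta_js .$$
*Then there are $s$ partitions of shape $\sigma$ in which each $u$ lies exactly $t_{uj}$ times in a subclique of size $a_j$, and whose sum $S$ satisfies $\nu(ZS)\lesssim s\ell^3+nh^2/s$.*

*Proof.* We first assign sizes to nodes, one round at a time. When $i$ rounds remain, divide the unused quotas $t_{uj}$ by $i$ and round this matrix by Lemma 4.1(d). All quotas are then met exactly.

Fix $j$ and put $\theta=\theta_j$. Let $\Theta$ be the $n\times s$ indicator matrix of size $a_j$, and let $q^i$ be the conditional mean of its next column when $i$ rounds remain. Each row of $\Theta$ is a uniform arrangement of $t_{uj}$ ones, so $iq^i_u$ is hypergeometric. Hence $q^i_u\lesssim\theta+\ell/i$ w.h.p., and $\mathbb E\|q^i-q^s\|_2^2\le\theta n/i$. With probability at least $1/2$, for all $j$ and $u$,
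$$\sum_iq^i_u\lesssim\theta s\ell^2,\qquad\sum_i\|q^i-q^s\|_2^2\lesssim\theta n\ell .$$

Let $\xi_i$ be the column minus $q^i$. Then $\|\xi_i\|_2^2\le2\theta n$. Its conditional covariance has zero row sums and nonpositive off-diagonal entries, so it is at most $2\,\mathrm{diag}(q^i)$. Lemma 4.1(a) gives $\|\sum\xi_i\xi_i^T\|\lesssim\theta s\ell^2$. We can therefore fix the assignment so that, for every $j$, the matrix $Y=\Theta-q^s(1,\dots,1)$ satisfies $\|Y\|^2\lesssim\theta s\ell^2$. The rows of $Y$ sum to zero, so
$$\Theta\Theta^T=s\,q^s(q^s)^T+YY^T .$$

Now split each size class in each round uniformly into subcliques. The mean of the sum is $\mu=\sum_j\alpha_j(\Theta_j\Theta_j^T)^\circ$, where
$$\alpha_j=\frac{a_j-1}{\theta_jn-1}\le\min\Big\{1,\frac\ell{k\theta_j}\Big\}.$$
We have $\alpha_j\|YY^T\|\lesssim s\ell^3/k$, and the entries of $\Pi q^s$ are at most $h/s$ in absolute value. Consequently
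$$\nu(Z\mu)+\|\Pi\mu\Pi\|\lesssim s\ell^3+nh^2/s,\qquad\|\mu\|_\infty\lesssim s\ell^3/k .$$
Lemma 4.2 completes the proof. $\square$

From now on, $\theta=0$ if $k\mid n$. Otherwise $\theta$ is the smaller of the two fractions $\theta_j$ of $\sigma_k$, so that $\theta\ge1/(2k)$. Put $s_1=\lfloor r/\ell^{18}\rfloor$.

**Lemma 4.5.** *(a) Take at most $r$ independent random points of $\mathcal P_k$, each with all expected degrees equal. W.h.p. the degrees of their sum are within $O(\sqrt{\theta r\ell})$ of their average.*

*(b) Let an integer vector in $\mathbb R^V$ have sum $2s_1e(\sigma_k)$ and entries within $\ell\sqrt{\theta r}$ of their average. Then it is the degree vector of a sum $S$ of $s_1$ equitable partitions with $\nu(ZS)\lesssim r/\ell^{15}$.*

*Proof.* If $\theta=0$, all degrees are constant, and (b) is Lemma 4.4 with $h=0$. Otherwise $\theta r\ge\ell^{60}$. In (a), each degree lies in $[F-1,F]$ and has its mean at distance $\theta$ from one end, so the scalar bound applies. In (b), the degrees determine the quotas $t_{uj}$, and Lemma 4.4 applies with $h=\ell\sqrt{\theta r}\le\theta s_1$. $\square$

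For a matching $M$ of ordered pairs, and a symmetric matrix $A$ with zero diagonal indexed by $M$, write
$$[A]_M=\sum_{\{P,Q\}\subseteq M}A_{PQ}\,d_P\odot d_Q .$$

**Lemma 4.6.** *There are $O(\log^2n)$ maximum matchings $M_j$, depending only on $n$, such that every $D\in\Lambda$ equals $\sum_j[A_j]_{M_j}$ for integer matrices $A_j$ with $\nu(A_j)\lesssim\ell(\nu(D)+n)$.*

*Proof.* Any matching can be extended to a maximum one by padding $A_j$ with zeros. We proceed in four steps.

*Step 1.* For $U\subseteq V$, we find $O(\log n)$ matchings in $U$ and matrices $T_i$ with $\|T_i\|_1\lesssim1$ such that $b=\sum_i\partial_iT_ib$ for every zero-sum $b\in\mathbb R^U$. Here the columns of $\partial_i$ are the vectors $d_P$ of the $i$-th matching.

The matrix $Q_i=\mathrm{Id}-\frac12\partial_i\partial_i^T$ is doubly stochastic. For a uniform maximum matching, $\mathbb E\|Q_ib\|_2^2\le\frac12\|b\|_2^2$. So some product $Q_s\cdots Q_1$ with $s=O(\log n)$ has norm at most $n^{-3}$ on zero-sum vectors. Take $T_i=\frac12\partial_i^TQ_{i-1}\cdots Q_1$. Route the remainder $Q_s\cdots Q_1b$ by partial sums along a Hamiltonian path of $U$, which is a union of two more matchings.

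*Step 2.* Let $G$ be an integer matrix on $U\times U'$, for disjoint $U$ and $U'$, with zero row and column sums. Let $b_t$ be the sum of its first $t$ columns. Then $(T_ib_t)_i$ is a flow with integer divergence $b_t$. Round it up or down to an integer flow with the same divergence.

Use the successive differences of these flows as columns. This gives $G=\sum\partial_iG_i$, where $G_i$ is integer, has zero row sums, and satisfies $\|G_i-T_iG\|_\infty\le2$. Now route and round each row of $G_i$ with the matchings of $U'$. We obtain
$$G=\sum_{i,j}\partial_iG_{ij}(\partial'_j)^T,\qquad G_{ij}\text{ integer},\qquad\nu(G_{ij})\lesssim\nu(G)+n .$$
This represents $G+G^T$ with $O(\log^2n)$ matchings that depend only on $U$ and $U'$.

*Step 3.* Split $V$ into classes $V_1,V_2,V_3$ whose sizes differ by at most one. Give the nodes of $V_1$ distinct binary words of length $O(\log n)$.

Fix a position at which both digits occur, and let $U_0,U_1$ be the nodes with digit $0$ and $1$ there. Match $U_0$ into $V_2$ and $U_1$ into $V_3$, and let $P_u$ be the pair starting at $u$. Subtract from $D$ the sum of $D_{uv}\,d_{P_u}\odot d_{P_v}$ over all $u\in U_0$, $v\in U_1$ whose words first differ at this position. The coefficients form submatrices of $D$ on disjoint rows and columns, so their matrix has $\nu$-norm at most $\nu(D)$.

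Do this for all positions and all three classes. What remains is some $D'\in\Lambda$ that vanishes inside each class and has $\nu(D')\lesssim\ell\,\nu(D)$.

*Step 4.* Since the degrees vanish, each of the three blocks $D'_{ab}$ has total zero. Replace every row of $D'_{12}$, and every row of $D'_{13}$, by its average. The two resulting matrices have integer row sums and zero column sums. Round each of them while preserving these sums.

Together they form a matrix on $V_1\times(V_2\cup V_3)$ to which Step 2 applies. Subtracting it makes the sums from each node of $V_1$ into $V_2$ and into $V_3$ zero, and leaves the corresponding sums of the other nodes unchanged. Repeat for $V_2$ and $V_3$. Step 2 then applies to each remaining block. $\square$

## 5 Construction of an absorber

### 5.1 Gadgets

Fix a maximum matching $M$, and call its pairs *twins*. Put $\kappa=\lfloor k/3\rfloor$ and $q=1/(100k)$, so that $\kappa q\asymp1$. Let $I\subseteq M$ have $m$ twins, where $m\ge k\ell^2$ or $I=M$. In both cases $m\ge k$. A *gadget on $I$* is generated as follows.

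1. Draw a uniform equitable partition with numbered subcliques. A fixed choice of $3\kappa$ subcliques forms the *sites* $(N_i^0,N_i^1,N_i^2)$, $i\le\kappa$. Vacate the places of the nodes covered by $I$.
2. Independently give each twin of $I$ at most one label $(i,t)$, with $i\le\kappa$ and *type* $t\in\{1,2\}$. Each label has probability $q$. If $m<2k\ell^2$, keep each label on only one of its holders, chosen uniformly.
3. Cancel the labels of any site that has too few vacant places for step 4.
4. A twin $P$ labelled $(i,t)$ puts one node in $N_i^0$ and the other in $N_i^t$. Its uniform sign $x_P$ is $+1$ if its first node is in $N_i^0$. The nodes of the unlabelled twins fill the remaining places uniformly.

Finally, some labelled twins are declared *active*, by a possibly random rule that looks only at the labels. If $m\ge k\ell^2$, Chernoff bounds show that w.h.p. nothing is cancelled.

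We are free to reset the signs of the active twins. Let $w(x)$ be the partition with active signs $x$, and let $\bar w\in\mathcal P_k$ be its average over all $x$. Expanding $w(x)$ as a polynomial of degree two gives, for any two sign vectors,
$$w(x)+w(-x)+w(x')+w(-x')=4\bar w+[A]_M. \tag{5.1}$$
Here $A_{PQ}=0$ unless $P$ and $Q$ are active at the same site. In that case
$$A_{PQ}=\begin{cases}x_Px_Q+x'_Px'_Q&\text{for equal types,}\\ \tfrac12(x_Px_Q+x'_Px'_Q)&\text{for different types.}\end{cases}$$
We call $4\bar w$ the *base* of the gadget and $A$ its *value*. The value is integer, and hence so is the base.

**Lemma 5.1.** *For every activation rule, $\mathbb E\bar w-p\mathbf 1$ lies in $\mathcal Z$ and has $\nu$-norm $O(1)$.*

*Proof.* The vector $\mathbb E\bar w$ is the mean of the partition produced by steps 1–4. Its law is invariant under permuting the twins of $I$ and under reversing a twin. Steps 2–4 preserve the number of nodes of $I$ in each subclique. So $\mathbb E\bar w-p\mathbf 1$ equals some $\beta$ on the twins of $I$, equals $-\beta/(2m-2)$ on the other edges among their nodes, and vanishes elsewhere.

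Labelled twins are always separated. W.h.p. at least $m/3$ twins are unlabelled, and every subclique has $O(m/k)$ vacated places. (If $I=M$ and $m<2k\ell^2$, both statements always hold.) So the nodes of a twin meet with probability $O(1/k)$, and $|\beta|\lesssim1/k$. Now use $\nu(A)\le\max\{\|A\|_1,k\|A\|_\infty\}$. $\square$

### 5.2 Prescribing the total value

**Proposition 5.2.** *Let $L$ be an integer with $\ell^{20}\le L\le r/(n\ell^5)$. There is a family of at most $Ln\ell^5$ independent gadgets with the following property. For each fixed integer symmetric matrix $A$ on $M$ with zero diagonal and $\nu(A)\le L|M|$, w.h.p. the signs can be chosen so that the values sum to $A$.*

*Proof.* Halve $M$ repeatedly, as evenly as possible, until the sets have fewer than $2k\ell^2$ twins. We attach gadgets to every set $I$ of this binary tree. Their number and activation rules do not depend on $A$.

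The *residual* is $A$ minus the values chosen so far. We work down the tree, and maintain that the residual on $I\times I$ has $\nu$-norm at most $Lm$ when $I$ is reached, where $m=|I|$. Each gadget is exposed only when it is used. It is therefore independent of the current residual.

*Leaves.* Use $Lm\ell^5$ gadgets in which all labelled twins are active. A site has at most one twin of each type. If it has both, their entry of the value can be set freely to $-1$, $0$ or $1$.

With probability bounded away from zero, both labels of a site occur and are not cancelled. For $I=M$ this is because cancellation requires the unmatched node to lie in $N_i^0$. By symmetry, two given twins share a site with probability $\gtrsim k/m^2$. So w.h.p. they share one $\gtrsim Lk\ell^5/m$ times. This exceeds $Lm/k$, which bounds their residual entry. We can thus cancel the whole residual on $I\times I$.

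*Inner sets.* Let $I$ have children $X$ and $Y$. Put $f=m/k$ and $H=\lceil L^{3/4}\rceil$, and write $G$ for the current residual on $Y\times X$. We make $G$ zero in three phases.

In Phases 1 and 2, only twins of type 1 are active and $x'=x$. The value is then $2K^\circ$, where $K$ is the positive semidefinite block matrix with one block $xx^T$ for each site.

*Phase 1: replacing the residual by noise.* Let $A'$ be the residual on $I\times I$. Use $T_0=Lm\ell^2$ gadgets in which all twins of type 1 are active. At a site with active set $S$, draw signs with correlations $A'[S]/(2T_0\kappa q^2)$. By Lemma 4.1(b), this matrix has norm $O(1/\ell)$ w.h.p., so Lemma 4.1(c) applies.

The expected total value is $A'$. Also $\|\mathbb EK\|\lesssim1$, and $\|K\|\le f$ w.h.p. By Lemma 4.1(a) and its scalar case, the new residual $A''$ satisfies
$$\|A''\|_\infty\lesssim\sqrt{Lf\ell^3},\qquad\|A''\|\lesssim\sqrt{mLf\ell^3},\qquad\nu(A'')\lesssim m\sqrt{L\ell^3}.$$
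In particular, the following holds with $\rho=1$:
$$\|G\|_\infty\le H\ell^{-2}\sqrt{\rho f},\qquad\|G\|\le H\ell^{-2}\sqrt{\rho fm}. \tag{5.2}$$

*Phase 2: shrinking $G$.* Suppose that (5.2) holds and $\rho f\ge1$. We show how to halve $\rho$.

Use $T=Hm$ gadgets. All type 1 twins of $Y$ are active, and each type 1 twin of $X$ is active independently with probability $\rho$. Give the active twins of $X$ independent uniform signs. Then give the active $P\in Y$ conditionally independent signs with means
$$\mu_P=\frac1{2T\kappa q^2\rho}\sum_QG_{PQ}x_Q,$$
where $Q$ runs over the active twins of $X$ at the site of $P$. W.h.p. there are $O(\rho f\ell)$ such twins. The denominator is of order $Hf\rho$, so Hoeffding's inequality and (5.2) give $|\mu_P|\lesssim1/\ell$ w.h.p. The rule is therefore well defined.

Direct computation gives
$$\mathbb EK_{YX}=\frac G{2T},\qquad\mathbb EK_{XX}^\circ=0,\qquad\mathbb EK_{YY}^\circ=\frac{(GG^T)^\circ}{4T^2\kappa q\rho}.$$
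By (5.2), the last matrix has spectral norm $O(1/k)$.

Form $\tilde K$ by multiplying the rows and columns of $K$ indexed by $X$ by $\rho^{-1/2}$. Then $\|\mathbb E\tilde K\|\lesssim1$, and $\|\tilde K\|\lesssim f\ell$ w.h.p. Summing over the $T$ gadgets, Lemma 4.1(a) gives
$$\Big\|\sum(\tilde K-\mathbb E\tilde K)\Big\|\lesssim\ell\sqrt{Hmf}. \tag{5.3}$$
The expected total value on $Y\times X$ is $G$. So the new $G$ has spectral norm $O(\ell\sqrt{H\rho fm})$ by (5.3), and entries $O(\sqrt{H\rho f\ell})$ by the scalar bound. Since $H\ge\ell^{15}$, this implies (5.2) with $\rho/2$.

We must also bound what this step adds on $X\times X$ and $Y\times Y$. The mean has spectral norm $O(T/k)$. The deviation from the mean obeys the bound (5.3) and has entries $O(\sqrt{T\ell/k})$. So the contribution has $\nu$-norm $O(Hm)$.

After at most $\ell$ such steps we have $\rho f<1$, and
$$\|G\|_\infty\le H\ell^{-2},\qquad\|G\|\le H\ell^{-2}\sqrt m. \tag{5.4}$$

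*Phase 3: cancelling $G$ exactly.* Split $X$ into at most $f$ groups with between $k$ and $2k$ twins. Each group receives a batch of $Hk$ gadgets. In these gadgets all type 1 twins of $Y$ are active. At each site, one type 2 twin of the group, if there is any, is chosen uniformly and made active. It gets $x=x'=1$.

Condition on the labels and choices in $X$. W.h.p. each $Q\in X$ is active in $\tau_Q\asymp Hk$ gadgets. In each of these, a given $P\in Y$ is active at the site of $Q$ independently with probability $q$. So w.h.p. this happens $\asymp H$ times, which exceeds $|G_{PQ}|$.

Select $|G_{PQ}|$ of these occasions uniformly, and there set $x_P=x'_P=\operatorname{sign}G_{PQ}$. Wherever else $P$ is active, let $x_P=-x'_P$ be an independent uniform sign. The total value is now exactly $G$ on $Y\times X$, and zero on $X\times X$.

It remains to bound the value on $Y\times Y$. For one batch, let $\zeta_P$ list the numbers $(x_P+x'_P)/2$ and $(x_P-x'_P)/2$ for all gadgets and sites, with zeros where $P$ is not active. The batch contributes $2K^\circ$, where $K$ is now the Gram matrix of the $\zeta_P$. These vectors are independent for different $P$. By symmetry among the $\tau_Q$ occasions,
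$$\sum_{\rm batches}\mathbb EK^\circ=\big(G\,\mathrm{diag}(1/\tau_Q)\,G^T\big)^\circ .$$
By (5.4), this has spectral norm $O(Hm/k)$, and hence $\nu$-norm $O(Hm)$.

The batches are independent, and the diagonal entries of $\sum\mathbb EK$ are at most $Hm$. W.h.p. each batch has $\|K\|\lesssim Hkf=Hm$ and $\|K^\circ\|_\infty\lesssim H$. So the deviation of $\sum K^\circ$ from its mean has spectral norm $O(Hm\ell)$ by Lemma 4.1(a). By Hoeffding's inequality its entries are $O(H\sqrt{f\ell})$, so its rows have norm $O(H\sqrt{mf\ell})$. Its $\nu$-norm is therefore $O(Hm\ell)$.

*Conclusion.* The residual now vanishes on $Y\times X$, and later gadgets do not touch this block. On each child it has $\nu$-norm
$$O\big(m\sqrt{L\ell^3}+Hm\ell\big)\le L\lfloor m/2\rfloor,$$
as required. Each level of inner sets uses $O(Ln\ell^2)$ gadgets, there are at most $\ell$ levels, and the leaves use at most $Ln\ell^5/2$. $\square$

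### 5.3 Removing the randomness

Proposition 5.2 requires a target that is independent of the gadgets. The gadgets therefore cannot be asked to correct the fluctuation of their own bases. We use two copies and let each correct the other. Put $R=r/\ell^{13}$.

**Proposition 5.3.** *There are $s\le r/\ell^3$ and $B^*\in\mathbb Z^E$ such that $B^*+D$ is a sum of $s$ equitable partitions for every $D\in\Lambda$ with $\nu(D)\le R/2$. Moreover $\nu(ZB^*)\lesssim r/\ell^4$, and the degrees of $B^*$ differ by at most two, and are equal if $k\mid n$.*

*Proof.* Take the gadgets of Proposition 5.2, with $L=\lceil R\ell^2/n\rceil$, for every matching of Lemma 4.6. They comprise $s_0\le r/\ell^4$ rounds. Let $B$ be the sum of their bases. By (5.1), for each fixed $D\in\Lambda$ with $\nu(D)\le R$,
$$\text{w.h.p. }B+D\text{ is a sum of }s_0\text{ equitable partitions.} \tag{5.5}$$
Lemma 5.1 gives $\nu(Z\,\mathbb EB)\lesssim s_0$. Lemma 4.2 gives $\nu(Z(B-\mathbb EB))\lesssim\ell\sqrt{rn}$ w.h.p.

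Fix an integer vector $b^*\in\mathbb R^V$ with sum $2(s_0+s_1)e(\sigma_k)$ whose entries differ by at most one. By Lemma 4.5, w.h.p. we can add $s_1$ equitable partitions, chosen as a function of $B$, to obtain a vector $\hat B$ with degree vector $b^*$ and
$$\nu\big(Z(\hat B-\mathbb EB)\big)\le R/4 .$$
Fix one such outcome $\hat B_0$ and put $B^*=2\hat B_0$.

Let $D\in\Lambda$ have $\nu(D)\le R/2$. Take two independent copies $\hat B_1,\hat B_2$ of the whole construction, and set
$$D_1=\hat B_0-\hat B_2,\qquad D_2=D+\hat B_0-\hat B_1 .$$
W.h.p. both vectors lie in $\Lambda$ and have $\nu$-norm at most $R$. Each $D_i$ is independent of copy $i$. By (5.5), w.h.p. each $\hat B_i+D_i$ is a sum of $s_0+s_1$ equitable partitions. These two vectors add up to $B^*+D$. $\square$

## 6 Decomposition theorems

### 6.1 Nearly uniform vectors

*Proof of Theorem 3.2.* We prove the conclusion for any $\ell$ satisfying (4.1), with (iii) replaced by
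$$\nu(W-rp\mathbf 1)\le r/\ell^4. \tag{6.1}$$
The theorem follows by taking $\ell=\lceil(\log r)^2\rceil$.

Take $B^*$ and $s$ from Proposition 5.3, and put $T=r-s-s_1\ge r/2$. The vector $Z(W-B^*)/T$ has $\nu$-norm $O(\ell^{-4})$. By Lemma 4.3, $p\mathbf 1+Z(W-B^*)/T$ is the mean of a random equitable partition. Let $S_0$ be the sum of $T$ independent copies.

By Lemmas 4.2 and 4.5(a), and by (ii), we can fix $S_0$ so that $W'=W-B^*-S_0$ has $\nu(ZW')\lesssim\ell\sqrt{rn}$ and has degrees within $\ell\sqrt{\theta r}$ of their average. By (i), $W'(E)=s_1e(\sigma_k)$. Lemma 4.5(b) gives a sum $S_1$ of $s_1$ equitable partitions with the same degrees as $W'$.

Then $D=W'-S_1$ lies in $\Lambda$, and $\nu(D)\lesssim r/\ell^{15}$, so $\nu(D)\le R/2$. Hence $W=(B^*+D)+S_0+S_1$ is a sum of $r$ equitable partitions. $\square$

*Proof of Corollary 3.3.* There is an integer vector $W$ with total $re(\sigma_k)$ whose entries differ by at most one and whose degrees differ by at most one. Indeed, add to $\lfloor rp\rfloor\mathbf 1$ a simple graph that has the required number of edges and minimizes the sum of squared degrees. If $k\mid n$, the degrees of $W$ are equal.

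We have $\nu(W-rp\mathbf 1)\le n$, so Theorem 3.2 applies after enlarging $C$. For the design, take $k=n/F$ and $r=\lambda(n-1)/(F-1)$, which gives $W=\lambda\mathbf 1$. The two divisibility conditions are clearly necessary. $\square$

### 6.2 Interior points of $\mathcal P^{lu}$

Put $k=\lfloor n/F_L\rfloor$. If $\mathcal P^{lu}\neq\emptyset$, then $\sigma_k$ is feasible. Let $e^-$ and $e^+$ be the smallest and largest values of $e(\sigma)$ over feasible shapes. Put $\bar e=(e^-+e^+)/2$, $\Omega=e^+-e^-$ and $\Gamma=F_U^2+k$.

**Lemma 6.1.** *Let $T\ge4(\Gamma+1)$. Every integer $Y\equiv Te^-\pmod g$ with $|Y-T\bar e|\le T\Omega/4$ is a sum of $T$ values $e(\sigma)$ of feasible shapes.*

*Proof.* The claim is clear when these values form an arithmetic progression. This covers $F_U-F_L\le1$, since a shape with $k'$ parts then has $e(\sigma)=nF_L-k'\binom{F_L+1}2$.

Let $F_U-F_L\ge2$. Following [14], call a shape 2-loose if two of its parts have sizes strictly between the bounds. If no shape is 2-loose, the number of parts determines the shape. There are then at most two shapes, because the middle one of three consecutive feasible numbers $k'$ would satisfy $k'F_L+2\le n\le k'F_U-2$ and admit a 2-loose shape. So we again have a progression.

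Otherwise, take a 2-loose shape, balance its two interior parts, and move one node from the smaller to the larger. This gives two values that differ by $1$ or $2$.

Consecutive values differ by at most $\Gamma$. Indeed, single-node moves connect each shape to the equitable shape with the same number of parts, and each move changes $e$ by at most $F_U$. The equitable shapes with $k'$ and $k'+1$ parts differ in $e$ by at most $n^2/(2k'(k'+1))+k\le\Gamma$.

Choose $\Gamma$ summands from the two close values, and use one more to adjust the parity if they differ by $2$ and $g=1$. These $\Gamma+1$ summands cover their residue class modulo $g$ throughout an interval of length $\Gamma$. The sums of the remaining summands have gaps of at most $\Gamma$. So every admissible $Y$ between $Te^-+(\Gamma+1)\Omega$ and $Te^+-(\Gamma+1)\Omega$ is attained. $\square$

*Proof of Theorem 3.1.* Only sufficiency needs proof. Put $\ell=\lceil(F_U/F_L)\varepsilon^{-1}(\log r)^2\rceil$. We may assume $r\ge(k+F_L)^2\ell^{61}$. Write $W/r=(1-\varepsilon)y+\varepsilon c$ with $y\in\mathcal P^{lu}$.

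Let $\Delta$ be the largest difference between two sizes within one feasible shape. If $\Delta>0$, we choose two feasible shapes, each with at most four distinct sizes.

- The shape $\sigma'$ has two sizes that differ by $\Delta$. Keep two such parts and balance the others.
- The shape $\sigma''$ has two sizes that differ by $1$. Since $\Delta>0$, some $k'\ge2$ satisfies $k'F_L<n<k'F_U$. Since $n>3F_L$, we may take $k'\ge3$. Use the equitable shape with $k'$ parts, and move one node if $k'\mid n$.

Let $s$ be a multiple of $n$ between $r/(2\ell^9)$ and $r/\ell^9$. If $\Delta=0$, put $s=0$ instead and omit both shapes. We divide the rounds as follows:
$$r_1=\lfloor(1-\varepsilon)r\rfloor,\qquad r_2=\lfloor\varepsilon r/10\rfloor,\qquad r_3=r-r_1-r_2-2s .$$

*The total.* Let $S_1$ be a sum of $r_1$ independent sc-partitions with mean $y$. Reserve $r_2$ rounds for $\sigma_k$, and $s$ rounds for each of $\sigma'$ and $\sigma''$. W.h.p. the total left for the other $r_3$ rounds differs from $r_3\bar e$ by at most
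$$\Omega\big(r_2+2s+O(\sqrt{r\ell})\big)\le r_3\Omega/4 .$$
By (3.1) and Lemma 6.1, some $r_3$ feasible shapes supply exactly this total. Let $S_3$ be a sum of independent uniform partitions of these shapes, and put $W'=W-S_1-S_3$.

The vector $W-r_1y$ is a constant vector plus $\eta y$, where $0\le\eta<1$. Given the shapes, $S_3$ has constant mean. Apply Lemma 4.2 to $S_1$ and then to $S_3$, with $f=F_U$, $a\lesssim rF_U$ and $\|\mu\|_\infty\le r$. W.h.p.
$$\nu(ZW')\lesssim\ell(k+F_U)\sqrt r\le r/\ell^6 .$$
In each round every degree is within $\Delta$ of the average. So w.h.p. the degrees of $W'$ are within $O(\Delta\sqrt{r\ell})$ of their average. Fix such an outcome.

*The degrees.* Suppose $\Delta>0$. Write the degree vector of $W'$ as $b+z$, where $b$ is integer with entries differing by at most one, and $z$ has sum zero. Round $z/\Delta$ to a zero-sum integer vector $z'$, and put $z''=z-\Delta z'$. Both $z'$ and $z''$ have entries $O(\sqrt{r\ell})$.

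For $\sigma'$, start from the quotas $t_{uj}=\theta_js$. Of the two sizes that differ by $\Delta$, add $z'_u$ to the quota of the larger and subtract it from the quota of the smaller. Treat $\sigma''$ in the same way with $z''$.

Since $\theta_js\ge s/(k+1)\ge\ell\sqrt r$, Lemma 4.4 applies with $h=\ell\sqrt r$. It gives sums $S'$ and $S''$ with $\nu(ZS')+\nu(ZS'')\lesssim r/\ell^6$. Their combined degree vector is $z$ plus a constant. If $\Delta=0$, put $S'=S''=0$.

*The remainder.* The vector $W_2=W'-S'-S''$ has total $r_2e(\sigma_k)$. Its degrees differ by at most one, so they are equal if $k\mid n$. Hence $W_2-r_2p\mathbf 1-ZW_2$ has entries $O(1/n)$, and
$$\nu(W_2-r_2p\mathbf 1)\lesssim r/\ell^6 .$$
Since $r_2\ge r/\ell\ge n\ell^{60}$, conditions (4.1) and (6.1) hold with $r_2$ in place of $r$. By Section 6.1, $W_2$ is a sum of $r_2$ equitable partitions. $\square$

### 6.3 Lower bounds

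The term $F_L^2$ in Theorem 3.1 cannot be dropped.

**Proposition 6.2.** *Let $k\ge3$, $F\equiv-2\pmod{k-1}$, $n=kF+2$, $F_L=F$ and $F_U=n/(k-1)$. If $n(\log r)^C\le r\le F^2/5$, some integer vector $W$ with $W/r\in\frac12\mathcal P^{lu}+\frac12c$ satisfies (3.1) but is not a sum of $r$ sc-partitions.*

*Proof.* The range of $r$ forces $F\ge5k$. There are exactly three feasible shapes:
$$(F+1,F+1,F,\dots,F),\qquad(F+2,F,\dots,F),\qquad(F_U,\dots,F_U).$$
They have $e^-$, $e^-+1$ and $e^-+\Omega$ edges, where $\Omega\ge F^2/2-1$. So $g=1$. For a sum of $r$ sc-partitions, the residue of $W(E)-re^-$ modulo $\Omega$ lies in $[0,r]$.

Since $\Omega-r-1\ge n$, some multiple $Y$ of $n$ within $\Omega$ of $r\bar e$ has a forbidden residue. Take an integer vector $W$ with total $Y$, equal degrees, and entries differing by at most one. Let $U\in\mathcal Z$ be $W$ minus its average. Then $\nu(U)\le n$, and
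$$2W/r-c=\tfrac14(p\mathbf 1+8U/r)+\tfrac34c',$$
where $c'$ is constant with total $e^-+\frac23\Omega+O(\Omega/r)$. So $c'\in\mathcal P^{lu}$, and the first bracket lies in $\mathcal P_k$ by Lemma 4.3. $\square$

Theorem 3.2 covers all vectors with entries within $2$ of $rp$ that satisfy (i) and (ii), as soon as $r\ge2n(\log r)^C$. Such vectors can fail to decompose up to order $n/\log k$.

**Proposition 6.3.** *Let $k\ge3$, $n\ge2k$, $r\ge2k$ and $nr\log_2k<\binom{\lfloor n/2\rfloor}2$. Some nonnegative integer vector $W$ with $\|W-rp\mathbf 1\|_\infty\le2$ satisfies (i) and (ii) of Theorem 3.2 but is not a sum of $r$ equitable partitions.*

*Proof.* Since $rp\ge1$, the vector in the proof of Corollary 3.3 has positive entries. Add to it $[A]_M$, for a fixed maximum matching $M$ and any symmetric $0/1$ matrix $A$ with zero diagonal. This gives $2^{\binom{\lfloor n/2\rfloor}2}$ vectors of the stated kind. There are at most $k^{nr}$ sums of $r$ equitable partitions. $\square$

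We do not know whether the term $(n/F_L)^2$ in Theorem 3.1 is needed. Table 1 collects the bounds.

| Prescription | Rounds that suffice, up to logarithms | Failures occur up to order |
|---|---|---|
| Interior of $\mathcal P^{lu}$, with $n>3F_L$, $\varepsilon$ fixed, $F_U/F_L$ bounded | $(n/F_L+F_L)^2$ | $F_L^2$ (in the range of Proposition 6.2) |
| Nearly uniform, shape $\sigma_k$, with $k\ge3$, $n\ge 2k$ | $n$ | $n/\log k$ (in the range of Proposition 6.3) |

Table 1: Thresholds for integer decomposition.

## References

[1] Z. Baranyai. On the factorization of the complete uniform hypergraph. In *Infinite and Finite Sets*, North-Holland, 1975.

[2] S. Baum and L. E. Trotter. Integer rounding for polymatroid and branching optimization problems. *SIAM Journal on Algebraic and Discrete Methods*, 2, 1981.

[3] R. H. Bruck and H. J. Ryser. The nonexistence of certain finite projective planes. *Canadian Journal of Mathematics*, 1, 1949.

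[4] W. de Launey and D. A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. *Cryptography and Communications*, 2, 2010.

[5] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53, 2006.

[6] S. Glock, D. Kühn, A. Lo, and D. Osthus. The existence of designs via iterative absorption. *Memoirs of the American Mathematical Society*, 284, 2023.

[7] J. E. Graver and W. B. Jurkat. The module structure of integral designs. *Journal of Combinatorial Theory A*, 15, 1973.

[8] P. Keevash. The existence of designs II. arXiv:1802.05900.

[9] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *Journal of the ACM*, 56, 2009.

[10] A. G. Khovanskii. Newton polyhedron, Hilbert polynomial, and sums of finite sets. *Functional Analysis and Its Applications*, 26, 1992.

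[11] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

[12] G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27, 2017.

[13] J. X. Lu. An existence theory for resolvable balanced incomplete block designs. *Acta Mathematica Sinica*, 27, 1984.

[14] F. A. Özsoy and M. Labbé. Size-constrained graph partitioning polytope. Part I: Dimension and trivial facets. Technical report, Université Libre de Bruxelles, 2007. See also *Discrete Mathematics*, 310(24), 2010.

[15] D. K. Ray-Chaudhuri and R. M. Wilson. The existence of resolvable block designs. In *A Survey of Combinatorial Theory*, North-Holland, 1973.

[16] J. A. Tropp. Norms of random submatrices and sparse approximation. *Comptes Rendus Mathématique*, 346, 2008.

[17] J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.
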